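# Signed Emphatic Weightings Remove the Curse of Many Agents in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a policy for a large network of agents can be evaluated at a polynomial rate from data collected under another policy, with hidden states and unknown dynamics. Importance sampling pays exponentially in the number of agents, and restricting it to a neighborhood still costs $\exp(\mathrm{poly}(1/\varepsilon))$ for accuracy $\varepsilon$. The paper runs the multi-agent emphatic trace on power series and extracts a signed weighting from it. On every bounded-degree network with Dobrushin coefficient $\alpha<1$, this gives error $O((nT)^{-c})$ from one trajectory of $n$ agents over $T$ rounds, where $c>0$ depends on neither $n$ nor $T$. The threshold is exact: for the undiscounted objective, constant accuracy can require $\Omega(n)$ rounds of data at $\alpha=1$ and $\exp(n^{\Omega(1)})$ rounds at every $\alpha>1$. Negative weights are shown to be necessary.

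## 1 Introduction

Much of multi-agent reinforcement learning concerns networked systems, in which each agent's state responds to the states of a few neighbors. Scalable on-policy methods for this setting are developed in [1], and in [2] under a Dobrushin-type condition that limits the total influence on each agent. Related models describe experiments in which the treatment of one unit spreads to others [3, 4]. In both areas, the policy of interest is often different from the one that generated the data.

The standard model-free correction is importance sampling, and emphatic weightings [5, 6] provide a recursive form of it. Suttle et al. [7] brought these weightings to networks. Their key observation is that the joint importance ratio is a product of local ratios, so its logarithm can be assembled by average consensus. They study asymptotic convergence for a fixed team and do not consider sample complexity.

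The variance of this product grows exponentially with the number of agents $n$. The obstacle has long been recognized [8], and recent methods respond by clipping the product or dropping factors from it [9, 10]. With hidden states, the minimax theory of Hu and Wager [11] gives error $T^{-1/(2+t_0\zeta)}$, where $t_0$ is a mixing time and $\zeta$ bounds the log-ratio. For a team, $\zeta$ is proportional to $n$. Restricting the ratio to a neighborhood, in the spirit of [1, 3], removes $n$. On graphs of exponential growth, however, the error then decays only as a power of the logarithm of the sample size. Factored models [12] and marginalized ratios [13] require observed states. To our knowledge, it has remained open whether weak local interaction alone permits a polynomial rate that does not deteriorate with $n$.

We answer this question. We apply the construction of [7] to the policies $\mu^i+z(\pi^i-\mu^i)$, which interpolate between behavior and target, and treat $z$ as a formal variable. The logarithms still add, and the coefficients of the resulting trace estimate derivatives of the value at $z=0$. Our main technical result shows that, throughout the Dobrushin regime, $O(\log(1/\varepsilon))$ derivatives determine the value at $z=1$ to accuracy $\varepsilon$. It also shows that only $\mathrm{poly}(1/\varepsilon)$ local terms contribute appreciably. The resulting error bound improves as agents are added. We then prove that no such result holds for any larger value of the Dobrushin coefficient.

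The closest earlier methods also expand a product of ratios. The estimators of [14, 15] are unbiased when outcomes have exactly low degree in the actions. The expansion in [16] converges when the joint policies are close. The low-order corrections of [17, 18] leave a bias that more data does not remove. We assume neither low degree nor closeness of the policies.

Several of our tools are borrowed. The analytic continuation step is Barvinok's interpolation method [19], and the use of connected sets to make it polynomial follows Patel and Regts [20]. Smoothed extrapolation of a series has been used statistically in [21]. Our coupling argument is the classical one of Dobrushin and Vaserstein [22, 23]. Analyticity under mixing conditions is studied for Gibbs measures in [24, 25]. The estimate needed here is proved directly.

Section 2 gives the model and Section 3 reviews emphatic weightings. Section 4 states the expansion theorem, on which the algorithms of Section 5 rest. Section 6 contains the upper and lower bounds, Section 7 applies them to network experiments, and Section 8 concludes. Proofs are in Appendix A.

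## 2 Model Formulation

Let $\mathcal N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a local state $s^i_t$ and a neighborhood $\mathcal N(i)\subseteq\mathcal N$, which may contain $i$. We assume $|\mathcal N(i)|\le\Delta$, where $\Delta\ge2$. All state and action spaces are standard Borel.

In round $t\ge1$, independently across agents given the past, agent $i$ draws
$$a^i_t\sim\mu^i(\cdot\mid s_{t-1}),\qquad (s^i_t,r^i_t)\sim P^i(\cdot\mid s_{t-1},a^i_t),$$
with reward $r^i_t\in[0,1]$. The behavior policy $\mu^i$, the target policy $\pi^i$ and the kernel $P^i$ depend on $s_{t-1}$ only through the coordinates in $\mathcal N(i)$. The local importance ratio satisfies
$$\rho^i_t=\frac{d\pi^i(\cdot\mid s_{t-1})}{d\mu^i(\cdot\mid s_{t-1})}(a^i_t)\le B$$
for a constant $B\ge2$. Expectations are under $\mu$ unless stated otherwise.

The learner observes the actions, ratios and rewards of $N\ge1$ independent trajectories of length $T$. It does not observe the states and does not know the kernels. Policies that act on noisy local observations are covered by treating the observation as part of the action.

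Let $Q^i_0(\cdot\mid s)$ and $Q^i_1(\cdot\mid s)$ be the laws of agent $i$'s next state under $\mu^i$ and $\pi^i$. Let $c^b_{ij}$ be the supremum of the total variation distance between $Q^i_b(\cdot\mid s)$ and $Q^i_b(\cdot\mid s')$ over pairs $s,s'$ that differ only at $j$. The model has *Dobrushin coefficient at most* $\alpha>0$ if
$$\sum_j c^b_{ij}\le\alpha\qquad\text{for all } i\in\mathcal N,\ b\in\{0,1\}.\tag{1}$$

A *site* is a pair $v=(i,t)$ with $t\ge1$. We write $r_v=r^i_t$ and
$$\xi_v=\rho^i_t-1,\qquad \xi_S=\prod_{v\in S}\xi_v .$$
Let $V_t$ be the set of sites in rounds $1,\dots,t$. The *predecessors* of $(i,t)$ are the sites $(j,t-1)$ with $j\in\mathcal N(i)$.

A *cluster at* $o$ is a set of sites that contains $o$ and in which every other member is a predecessor of some member. Let $\|S\|_o$ be the least size of a cluster at $o$ containing $S$, or $\infty$ if there is none.

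## 3 Emphatic Weightings

Let $\rho_t=\prod_i\rho^i_t$. The follow-on trace of [5, 7] is $F_t=1+\gamma\rho_{t-1}F_{t-1}$. We work with the normalized weighting $(1-\gamma)\rho_tF_t$, whose recursion makes sense for every $\gamma\in(0,1]$:
$$G_0=1,\qquad G_t=\rho_t\,(1-\gamma+\gamma G_{t-1}).$$
Unrolling it gives
$$G_t=\sum_{k=1}^t w_{t,k}\,\rho_{t-k+1}\cdots\rho_t,\tag{2}$$
where $w_{t,k}=(1-\gamma)\gamma^{k-1}$ for $k<t$ and $w_{t,t}=\gamma^{t-1}$. These coefficients sum to one.

For $o=(i,t)$, set $J_o=E[G_tr_o]$. This is the expected reward at $o$ when the team follows $\pi$ for the last $k$ rounds, with $k$ drawn from $w_{t,\cdot}$. The quantity to be estimated is
$$J=\frac1{nT}\sum_{o\in V_T}J_o .$$
For $\gamma=1$, this is the average reward of $\pi$ over $T$ rounds. For $\gamma<1$, in the finite ergodic setting of [7], it tends to $1-\gamma$ times the objective of that paper as $T\to\infty$.

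The policy $\mu^i+z(\pi^i-\mu^i)$ has ratio $1+z\xi_{(i,t)}$. Accordingly, define polynomials
$$\rho_t(z)=\prod_i(1+z\xi_{(i,t)}),\qquad G_t(z)=\rho_t(z)\,\bigl(1-\gamma+\gamma G_{t-1}(z)\bigr),\tag{3}$$
with $G_0(z)=1$. Expanding (2) yields
$$G_t(z)=\sum_{S\subseteq V_t}z^{|S|}\gamma^{\mathrm{age}(S)}\xi_S .\tag{4}$$
Here $\mathrm{age}(S)$ is $t$ minus the earliest round in $S$, and $\mathrm{age}(\emptyset)=0$.

## 4 Multi-agent Off-policy Expansion Theorem

Give each site its own interpolation parameter. For $o=(i,t)$, let
$$\Phi_o(\mathbf z)=E\Big[r_o\prod_{v\in V_t}(1+z_v\xi_v)\Big].$$
This polynomial is affine in each variable. For $\mathbf z\in[0,1]^{V_t}$, it is the expected reward at $o$ when each site $v$ follows its target policy with probability $z_v$. Write $\partial_S=\prod_{v\in S}\partial/\partial z_v$, so that $\partial_S\Phi_o(0)=E[r_o\xi_S]$.

The first derivatives of $\Phi_o$ are per-agent policy gradients. The following theorem controls the derivatives of all orders, uniformly in $n$ and $t$.

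**Theorem 4.1.** *Suppose that (1) holds with $\alpha<1$, and set*
$$\eta=1-\alpha,\qquad\delta=\frac{\eta^2}{32\Delta}.$$
*For every site $o=(i,t)$ and every $\mathbf z\in[0,1]^{V_t}$, we have $\partial_S\Phi_o(\mathbf z)=0$ whenever $\|S\|_o=\infty$, and*
$$\sum_{S\ne\emptyset,\ \|S\|_o<\infty}\delta^{|S|}\,e^{\eta\|S\|_o/2}\,|\partial_S\Phi_o(\mathbf z)|\le1.\tag{5}$$

The factor $\delta^{|S|}$ bounds the value on a complex neighborhood of the whole segment from $\mu$ to $\pi$. The exponential factor shows that scattered sets of decisions contribute little.

## 5 Algorithms

Theorem 4.1 controls the Taylor series at zero only within radius $\delta$, so it does not justify truncating (4) at $z=1$. We first change variables. Given $\varepsilon\in(0,1]$, set
$$\vartheta=e^{-2/\delta},\qquad\psi(u)=-\frac\delta2\log\bigl(1-(1-\vartheta)u\bigr),$$
$$K=\Big\lceil\frac4\vartheta\log\frac8{\vartheta\varepsilon}\Big\rceil,\qquad m=\Big\lceil\frac2\eta\Big(K\log\frac1\delta+\log\frac2\varepsilon\Big)\Big\rceil,$$
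and
$$\lambda_k=\sum_{l=0}^K[u^l]\,\psi(u)^k ,$$
where $[u^l]$ extracts a coefficient. The function $\psi$ has nonnegative coefficients, with $\psi(0)=0$ and $\psi(1)=1$. Hence $0\le\lambda_k\le1$, and $\lambda_k=0$ for $k>K$. For fixed $\alpha$ and $\Delta$, both $K$ and $m$ are $O(\log(2/\varepsilon))$.

Each algorithm assigns a weight $W_o$ to every site. Its estimate $\hat J$ is the average of $W_or_o$ over all $NnT$ observed sites.

### 5.1 Consensus-based Algorithm

The first algorithm needs no knowledge of who influences whom. Agent $i$ forms the truncated series
$$p^i_t(z)=\log(1+z\xi_{(i,t)})\pmod{z^{K+1}}.$$
As in [7], the agents average these logarithms over a connected communication network, now exchanging $K$ numbers in place of one. From the average $\bar p_t(z)$, each agent recovers $\rho_t(z)=\exp(n\bar p_t(z))$ and updates (3), both modulo $z^{K+1}$. The weight at $o=(i,t)$ is
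$$W^{\rm con}_o=\sum_{k=0}^K\lambda_k\,[z^k]G_t(z).\tag{6}$$

### 5.2 Local Algorithm

If the neighborhoods are known, each agent keeps only those terms of (6) that lie in a small cluster:
$$W^{\rm loc}_o=\sum_{S:\ \|S\|_o\le m}\lambda_{|S|}\,\gamma^{\mathrm{age}(S)}\,\xi_S .\tag{7}$$
By the cluster count in Lemma A.3, this sum has at most $2(2e\Delta)^m=\mathrm{poly}(1/\varepsilon)$ terms. The ratios it uses can be relayed along the interaction edges at one hop per round, so no inner consensus loop is needed. Pseudocode is given in Algorithm 1.

### Exponent Issue

The degree of our polynomial bounds is $e^{O(\Delta/\eta^2)}\log B$, so the parameters above are not suitable for practical use. Exponential dependence cannot be avoided entirely. Theorem 6.3(c) shows that, in the worst case, every estimator needs a degree exponential in $\min\{\Delta,1/\eta\}$. We do not determine the optimal exponent.

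## 6 Theoretical Results

We first bound the bias and size of the weights and deduce convergence rates. We then show which features of these results are necessary.

### 6.1 Assumptions

**Assumption 1.** Condition (1) holds with $\alpha<1$. The bounds $\alpha,\Delta,B$ are known.

**Assumption 2.** Each agent belongs to at most $\Delta$ neighborhoods, and the initial local states are independent.

**Assumption 3.** The consensus step of Section 5.1 returns the exact average.

Assumption 2 is used only to average over sites within one trajectory. Assumption 3 is also made in [7], and the local algorithm does not need it.

### 6.2 Convergence Rates

Without knowledge of the graph, the cost is polynomial in $n$ at each fixed accuracy.

**Theorem 6.1.** *Let $H=\min\{T,(1-\gamma)^{-1}\}$. Under Assumptions 1 and 3, the consensus-based algorithm satisfies*
$$E(\hat J-J)^2\le\varepsilon^2+\frac{4(BnH)^{2K}}N .$$

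Our main result removes this dependence on $n$.

**Theorem 6.2.** *Under Assumption 1, there is $\kappa=\kappa(\alpha,\Delta,B)\le e^{O(\Delta/\eta^2)}\log B$ such that, for every site $o$ and all $\varepsilon,\gamma\in(0,1]$,*
$$|E[W^{\rm loc}_or_o]-J_o|\le\varepsilon,\qquad|W^{\rm loc}_o|\le(2/\varepsilon)^\kappa .\tag{8}$$
*If Assumption 2 also holds, then with $\beta=\eta/(4\log\Delta)$,*
$$E(\hat J-J)^2\le\varepsilon^2+\frac{(2/\varepsilon)^\kappa}{N(nT)^\beta}.\tag{9}$$
*In particular, for $c=\beta/(\kappa+2)$ and $\varepsilon=(NnT)^{-c}$,*
$$\sqrt{E(\hat J-J)^2}\le\sqrt{1+2^\kappa}\;(NnT)^{-c}.\tag{10}$$

By (8) and Hoeffding's inequality, each individual value $J_o$ can also be estimated from $\mathrm{poly}(1/\varepsilon)$ trajectories, whatever the size of the network.

### 6.3 Lower Bounds

Let $\mathfrak M(\alpha,\Delta,B)$ be the class of models of Section 2 that satisfy (1) and Assumption 2. The next theorem applies to all estimators, including those that know the graph and both policies.

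**Theorem 6.3.**

*(a) For every $\alpha>1$ there are $c_1,c_2>0$ such that the following holds for infinitely many $n$ and all $\gamma\in(0,1]$. If $T\ge4\log_2n$ and $NT\le\exp(n^{c_1})$, then every estimator errs by at least $c_2n^{-2\log_2(1/\gamma)}$, with probability at least $1/4$, on some model in $\mathfrak M(\alpha,2,2)$.*

*(b) Let $\gamma=1$. For infinitely many $n$, if $T\ge4\log_2n$ and $NT\le n/32$, then every estimator errs by at least $1/16$, with probability at least $1/4$, on some model in $\mathfrak M(1,2,2)$.*

*(c) Let $\gamma=1$, $\frac12\le\alpha<1$ and $\ell=\lfloor 1/(2\eta+2/\Delta)\rfloor$. If an estimator has root mean square error $O((NnT)^{-c})$ uniformly on $\mathfrak M(\alpha,\Delta,\Delta)$, then $c\le3\cdot2^{-\ell}$.*

Thus, for $\gamma=1$ and any $\Delta,B\ge2$, **a rate of the form (10) is attainable on $\mathfrak M(\alpha,\Delta,B)$ if and only if $\alpha<1$.** By part (a), discounting does not restore a polynomial rate when $\alpha>1$.

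We next compare with other weightings. Call a function $W$ of one trajectory's actions and ratios *$\varepsilon$-accurate* at $o$ if $|E[Wr_o]-J_o|\le\varepsilon$.

**Theorem 6.4.** *Let $\gamma=1$, $B=2$ and $\alpha<1$.*

*(a) Let $h\ge1$ be an integer with $\alpha^h\ge4\varepsilon$. There are two models in $\mathfrak M(\alpha,\Delta,2)$ with the same graph and policies, and a site $o$, such that every nonnegative $W$ that is $\varepsilon$-accurate at $o$ in both satisfies*
$$EW^2\ge\tfrac1{16}\exp(\Delta^h/72).$$

*(b) Let $n$ be even, and let $k\in[2,n/2]$ be a power of two with $(\alpha/2)^{k-1}\ge4\varepsilon$. There are policies and a site $o$ such that any single $W$ that is $\varepsilon$-accurate at $o$ in all models of $\mathfrak M(\alpha,2,2)$ with these policies satisfies*
$$EW^2\ge\tfrac14\tbinom{n/2}{k}.$$

In part (a), $\Delta^h$ can be taken of order $\varepsilon^{-\log\Delta/\log(1/\alpha)}$. Clipped, truncated and neighborhood-restricted products of ratios are all nonnegative, so none of them can achieve (8). Part (b) shows that the factor $n^{O(\log(1/\varepsilon))}$ in Theorem 6.1 is unavoidable for weights that ignore the graph.

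## 7 Application to Network Experiments

Suppose that each of $n$ units is treated in each round by an independent fair coin toss. The *global treatment effect* is the average outcome when all units are always treated, minus the average outcome when none is ever treated.

Assume that the dynamics under both of these policies satisfy (1) with $\alpha<1$, and that Assumption 2 holds. The behavior kernels are averages of the two, so they satisfy (1) as well, and we may take $B=2$. Two applications of Theorem 6.2 with $\gamma=1$ estimate the global effect with error $O((nT)^{-c})$ from one experiment.

This requires no cluster randomization, outcome model or bound on the growth of the graph beyond its degree. A treatment may affect units arbitrarily far away.

## 8 Conclusions

We have shown that the product structure responsible for the exponential variance of multi-agent importance sampling also provides a remedy. Running the emphatic trace on power series gives a polynomial rate on every bounded-degree network in the Dobrushin regime, and the threshold on the Dobrushin coefficient is exact. Questions that remain include the optimal exponent, the precise sample complexity at $\alpha=1$, data-driven choices of $K$ and $m$, and the use of signed weightings for policy improvement.

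## A Appendix

### A.1 Proof of Theorem 4.1

We bound mixed differences through one round, iterate to obtain a sum over trees, and then bound that sum.

For configurations $x,x'$ and $U\subseteq\mathcal N$, let $x^U$ equal $x'$ on $U$ and $x$ elsewhere. Define
$$\nabla_If(x,x')=\sum_{U\subseteq I}(-1)^{|I\setminus U|}f(x^U),\qquad[f]_I=\sup_{x,x'}|\nabla_If(x,x')|.$$
In particular, $[f]_\emptyset=\sup|f|$.

For a signed measure $\sigma$ of total mass zero, let $\|\sigma\|$ be the mass of its positive part. If $\sigma_j$ has mass zero for $j\in I$ and is a probability measure for $j\notin I$, then
$$\Big|\int f\,d\bigotimes_j\sigma_j\Big|\le[f]_I\prod_{j\in I}\|\sigma_j\|.\tag{11}$$
To see this, write $\sigma_j=\|\sigma_j\|(\nu'_j-\nu_j)$ for $j\in I$, with probability measures $\nu_j,\nu_j'$. The integral is then $\prod_{j\in I}\|\sigma_j\|$ times an average of $\nabla_If$.

Fix $o=(i,t)$ and $\mathbf z$. For a site $v=(j,u)$ with $u<t$, put
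$$R^0_v=(1-z_v)Q^j_0+z_vQ^j_1,\qquad R^1_v=Q^j_1-Q^j_0 .$$
For $u=t$, make the same definitions using the laws of the reward in place of the next state. For $A\subseteq\mathcal N$, let
$$(\mathcal R^A_uf)(x)=\int f\,d\bigotimes_jR^{\mathbf 1\{j\in A\}}_{(j,u)}(\cdot\mid x).$$
Let $S_u=\{j:(j,u)\in S\}$ and $f_t(r)=r^i$. Differentiating in $z_v$ replaces $R^0_v$ by $R^1_v$, so
$$\partial_S\Phi_o(\mathbf z)=E\big[(\mathcal R^{S_1}_1\cdots\mathcal R^{S_t}_tf_t)(s_0)\big].\tag{12}$$

For $b\in\{0,1\}$ and $(b,U)\ne(0,\emptyset)$, the measure $\nabla_UR^b_v(x,x')$ has mass zero. Define
$$\omega_v(b,U)=\sup_{x,x'}\|\nabla_UR^b_v(x,x')\|.$$
For $v=(j,u)$, this vanishes unless $U\subseteq\mathcal N(j)$.

**Lemma A.1.** *For bounded measurable $f$ and $A,I\subseteq\mathcal N$,*
$$[\mathcal R^A_uf]_I\le\sum_{g:I\to\mathcal N}[f]_{A\cup g(I)}\prod_{j\in A\cup g(I)}\omega_{(j,u)}\big(\mathbf 1\{j\in A\},g^{-1}(j)\big).$$

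*Proof.* Fix $x,x'$. For $y\in[0,1]^I$, interpolate each agent's kernel separately:
$$\sigma_j(y)=\sum_{U\subseteq I}\ \prod_{l\in U}y_l\prod_{l\in I\setminus U}(1-y_l)\;R^{\mathbf 1\{j\in A\}}_{(j,u)}(\cdot\mid x^U).$$
The function $\Psi(y)=\int f\,d\bigotimes_j\sigma_j(y)$ is a polynomial, and it equals $(\mathcal R^A_uf)(x^U)$ at $y=\mathbf 1_U$. By the fundamental theorem of calculus in each variable,
$$\nabla_I(\mathcal R^A_uf)(x,x')=\int_{[0,1]^I}\partial_I\Psi(y)\,dy .$$
The product rule gives
$$\partial_I\Psi(y)=\sum_{g:I\to\mathcal N}\int f\,d\bigotimes_j\partial_{g^{-1}(j)}\sigma_j(y).$$
For $j\notin A\cup g(I)$, the $j$th factor is a probability measure. Every other factor is a convex combination of mixed differences of the kernel over $g^{-1}(j)$. It therefore has mass zero and norm at most the corresponding $\omega$. Apply (11). ∎

**Expansion over trees.** Let $S\ne\emptyset$. Bound (12) by the supremum norm, and apply Lemma A.1 for $u=1,\dots,t$, starting from $I_0=\emptyset$. This gives
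$$|\partial_S\Phi_o(\mathbf z)|\le\sum_{g_1,\dots,g_t}[f_t]_{I_t}\prod_{u=1}^t\prod_{j\in I_u}\omega_{(j,u)}\big(\mathbf 1\{j\in S_u\},g_u^{-1}(j)\big),\tag{13}$$
where $g_u:I_{u-1}\to\mathcal N$ and $I_u=S_u\cup g_u(I_{u-1})$.

The set $I_t$ is nonempty, and $f_t$ depends only on coordinate $i$. So a nonzero term has $I_t=\{i\}$ and $[f_t]_{I_t}\le1$. In such a term, join each $(l,u-1)$ with $l\in I_{u-1}$ to $(g_u(l),u)$, of which it must be a predecessor. The result is a tree rooted at $o$ whose sites form a cluster containing $S$. It therefore has at least $\|S\|_o$ sites. If $\|S\|_o=\infty$, there is no nonzero term, which proves the first claim.

Define a *marked tree at* $v$ recursively. It consists of a pair $(b,U)\ne(0,\emptyset)$, where $U$ is a set of predecessors of $v$ (identified with their agents), together with a marked tree at each member of $U$. Its weight is the product of $e^{\eta/2}\delta^b\omega(b,U)$ over its nodes. Let $Z_v$ be the total weight of the marked trees at $v$.

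Mark the sites of $S$ with $b=1$. The nonzero terms of (13), over all $S$, then correspond to distinct marked trees at $o$. Hence the left side of (5) is at most $Z_o$, where
$$Z_v=e^{\eta/2}\sum_{(b,U)\ne(0,\emptyset)}\delta^b\,\omega_v(b,U)\prod_{v'\in U}Z_{v'}.\tag{14}$$

**Summing the trees.** Put $c_l=\omega_v(0,\{l\})$. The triangle inequality gives
$$\omega_v(0,U)\le2^{|U|-1}c_l\quad(l\in U),\qquad\omega_v(1,U)\le2^{|U|}.$$
Let $\chi=\eta/(8\Delta)$, so that $\delta=\eta\chi/4$ and $(1+2\chi)^\Delta\le e^{\eta/4}$. If $Z_{v'}\le\chi$ for all predecessors $v'$ of $v$, then (14) gives
$$Z_v\le e^{\eta/2}\Big(\chi\sum_lc_l+\delta\Big)(1+2\chi)^\Delta\le e^{3\eta/4}\Big(\chi\sum_lc_l+\delta\Big).$$
In rounds before $t$, condition (1) and convexity give $\sum_lc_l\le\alpha$. Therefore
$$Z_v\le e^{3\eta/4}(1-3\eta/4)\chi\le\chi .$$
Sites in round 1 have no predecessors, so by induction this holds in all rounds before $t$. At the root, $\sum_lc_l\le\Delta$, and so $Z_o\le e^{3/4}(1/8+1/64)<1$. ∎

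### A.2 Proof of Theorem 6.1

**Lemma A.2.** *For every site $o$, $\ |E[W^{\rm con}_or_o]-J_o|\le\varepsilon/2$.*

*Proof.* Let $\varphi(z)=E[r_oG_t(z)]$, so that $\varphi(1)=J_o$. By (2), $\varphi(z)$ is a convex combination of the polynomials $\Phi_o(z\mathbf 1_D)$, where $D$ is the set of sites in the last $k$ rounds.

Let $z\in\mathbb C$ be within $\delta$ of some $y\in[0,1]$. Taylor's formula and Theorem 4.1 give
$$|\Phi_o(z\mathbf 1_D)|\le\sum_{S\subseteq D}\delta^{|S|}\,|\partial_S\Phi_o(y\mathbf 1_D)|\le2.$$
Thus $|\varphi|\le2$ within distance $\delta$ of $[0,1]$.

Let $R=1+\vartheta/2$. For $|u|\le R$, the number $1-(1-\vartheta)u$ has positive real part and modulus in $[\vartheta/2,2]$. Consequently,
$$-\tfrac\delta2\log2\le\operatorname{Re}\psi(u)\le1+\tfrac\delta2\log2,\qquad|\operatorname{Im}\psi(u)|\le\tfrac{\pi\delta}4 .$$
So $\psi(u)$ lies within $\delta$ of $[0,1]$, and $|\varphi\circ\psi|\le2$ on this disc. Cauchy's estimate bounds the $l$th Taylor coefficient of $\varphi\circ\psi$ by $2R^{-l}$.

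All the coefficients sum to $\varphi(\psi(1))=J_o$. Those of order at most $K$ sum to $\sum_k\lambda_k[z^k]\varphi=E[W^{\rm con}_or_o]$. The difference is at most
$$\frac{2R^{-K}}{R-1}\le\frac4\vartheta e^{-\vartheta K/4}\le\frac\varepsilon2 .\qquad∎$$

It remains to bound the weight. Let $\tau$ have law $w_{t,\cdot}$. Since $|\xi_v|\le B$, equation (2) gives
$$|[z^k]G_t(z)|\le B^k\,E\binom{n\tau}k\le(Bn)^k\,\frac{E\tau^k}{k!}\le(BnH)^k.$$
The last step uses two facts. First, $\tau\le T$. Second, for $\gamma<1$, $\tau$ is dominated by a geometric variable whose $k$th rising factorial moment is $k!/(1-\gamma)^k$.

Hence $|W^{\rm con}_o|\le2(BnH)^K$. The theorem follows from Lemma A.2 and the independence of the trajectories. ∎

### A.3 Proof of Theorem 6.2

Put $M=2(e\Delta B)^m$.

**Lemma A.3.** *For every site $o$, $\ |E[W^{\rm loc}_or_o]-J_o|\le\varepsilon$ and $|W^{\rm loc}_o|\le M$.*

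*Proof.* By (4), (6), (7) and Theorem 4.1 at $\mathbf z=0$,
$$|E[(W^{\rm con}_o-W^{\rm loc}_o)r_o]|\le\sum_{|S|\le K,\ \|S\|_o>m}|\partial_S\Phi_o(0)|\le\delta^{-K}e^{-\eta m/2}\le\frac\varepsilon2 .$$
Together with Lemma A.2, this bounds the bias.

Explore a cluster of size $j$ in breadth-first order, recording which predecessors of each site are newly added. The record is a binary string of length $\Delta j$ with $j-1$ ones, and it determines the cluster. So there are at most $\binom{\Delta j}{j-1}\le(e\Delta)^j$ clusters of size $j$ at $o$.

Since $|\xi_v|\le B-1$, the sum of $|\xi_S|$ over the subsets of such a cluster is at most $B^j$. Thus $|W^{\rm loc}_o|\le\sum_{j=1}^m(e\Delta B)^j\le M$. ∎

**Lemma A.4.** *Under Assumptions 1 and 2, the average $\bar Y$ of $Y_o=W^{\rm loc}_or_o$ over one trajectory satisfies*
$$\operatorname{Var}\bar Y\le26M^2(e\Delta)^m(nT)^{-\beta}.$$

*Proof.* In this proof, treat the initial states as sites of round 0. Fix an integer $d\ge m$. The *cone* of $o$ consists of the sites reached from $o$ by at most $d$ predecessor steps, and the *depth* of such a site is the number of steps.

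Construct a copy of the process on this cone, in order of time, as follows.

- At depth $d$, set the states to fixed constants.
- At round-0 sites of smaller depth, use the true initial states.
- At every other site, draw the action, state and reward from the behavior dynamics, given the copy's predecessor states. If these states agree with the true ones, use the true outputs. Otherwise, couple the new state maximally with the true new state.

Use independent randomness at different sites. At a site of agent $j$, the conditional probability that the two states differ is at most the sum of $c^0_{jl}$ over the predecessors $l$ at which they differ. By (1) and induction, the states at a site of depth $k$ differ with probability at most $\alpha^{d-k}$.

The variable $Y_o$ depends only on sites of depth less than $m$. If all states at depth $m$ agree, or there are none, then $Y_o$ equals its copy $\tilde Y_o$. Therefore
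$$P(Y_o\ne\tilde Y_o)\le\Delta^m\alpha^{d-m}\le(e\Delta)^me^{-\eta d}=:q.$$

If $o$ and $o'$ have disjoint cones, construct both copies at once. Given everything generated earlier, the law of each copied variable depends only on earlier variables of its own copy. The two copies are therefore independent. Since all four variables $Y_o,Y_{o'},\tilde Y_o,\tilde Y_{o'}$ are bounded by $M$, it follows that $|\operatorname{Cov}(Y_o,Y_{o'})|\le8M^2q$.

If the cones meet, then $o'$ is reached from $o$ by at most $d$ backward steps followed by at most $d$ forward steps. By Assumption 2, there are at most $4\Delta^{2d}$ such sites $o'$. Hence
$$\operatorname{Var}\bar Y\le M^2\Big(\frac{4\Delta^{2d}}{nT}+8(e\Delta)^me^{-\eta d}\Big).$$
This also holds for $0\le d<m$, where the right side exceeds $M^2$.

Take $d=\lfloor\log(nT)/(4\log\Delta)\rfloor$. Then $\Delta^{2d}\le(nT)^{1/2}$ and $e^{-\eta d}\le e\,(nT)^{-\beta}$. The claim follows because $\beta<1/2$ and $4+8e<26$. ∎

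The definitions in Section 5 give $m\le e^{O(\Delta/\eta^2)}\log(2/\varepsilon)$. We can therefore choose $\kappa$ of the stated size so that $26M^2(e\Delta)^m\le(2/\varepsilon)^\kappa$ for all $\varepsilon\in(0,1]$. Lemma A.3 now gives (8), and Lemma A.4 gives (9). Finally, (10) follows from (9) and $N\ge N^\beta$. ∎

### A.4 Proof of Theorem 6.3

All our examples have states in $\{0,1\}$, initially zero, and two kinds of agent.

- An *input* has no neighbors, and its state is its action. The action is a fair bit under $\mu$, unless specified otherwise, and equals 1 under $\pi$.
- A *gate* has a single action. Its state is a random function of the previous states of its neighbors.

Rewards are zero unless specified.

For parts (a) and (b), place inputs at the leaves of a complete binary tree of depth $h$, and let each gate read its two children. Copy the root's state down a second complete binary tree of depth $h$ with the same root. Each leaf of the second tree is rewarded with its own state.

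Copying has total influence 1, and all in-degrees and out-degrees are at most 2. There are $n=2^{h+2}-3$ agents, of which at least a quarter are rewarded. A reward in round $t>2h$ depends on the inputs of round $t-2h$. If $T\ge4\log_2n$, at least half of the rounds satisfy $t>2h$.

**Part (a).** We may assume $\alpha\le2$. An AND gate with arguments $x,y$ outputs 1 with probability $(\alpha/2)xy$. An OR gate outputs 1 with probability $(\alpha/2)\max\{x,y\}$. Both have total influence $\alpha$. On independent Bernoulli$(p)$ arguments, their outputs have means
$$f_\wedge(p)=\tfrac\alpha2p^2,\qquad f_\vee(p)=\alpha p(1-p/2).$$

Let $p$ and $q$ be the probabilities of state 1 in a given layer under $\mu$ and $\pi$, once the signal has arrived. At the leaves, $(p,q)=(1/2,1)$. Put $\theta=(\alpha-1)/8$. A *cycle* consists of one AND layer, followed by OR layers for as long as $q<\theta$.

Each cycle starts with $q\ge\theta$, so $q\ge\theta^2/2$ after its AND layer. While $q<\theta$, an OR layer multiplies $q$ by at least $\alpha-\theta\ge(\alpha+1)/2$. So every cycle has at most $k$ layers, for some $k=k(\alpha)$.

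By the same geometric growth, the values of $q$ entering the OR layers of one cycle sum to at most $\theta(\alpha+1)/(\alpha-1)\le3/8$. These layers together multiply $p/q$ by at most
$$\prod(1-q/2)^{-1}\le(1-3/16)^{-1}\le4/3 .$$
The AND layer squares $p/q$. Thus one cycle replaces $\frac43\cdot\frac pq$ by at most its square. After $j$ cycles,
$$q\ge\theta,\qquad p\le(2/3)^{2^j}.$$

Let the first tree consist of $j$ cycles. Then $h\le kj$, so $2^j\ge(n/4)^{1/k}$. In (2), the windows of length at least $2h+1$ have total coefficient $\gamma^{2h}$. Hence $J\ge\theta\gamma^{2h}/8$.

Compare this model with the one in which all rewards are zero. Under $\mu$, the two data sets coincide unless the root takes state 1 at some time. This has probability at most $NT(2/3)^{2^j}$, which is at most $1/2$ when $NT\le\exp(n^{1/(2k)})$ and $j$ is large. Since $h\le\log_2n$, Lemma B.1 gives the claim with $c_1=1/(2k)$ and $c_2=\theta/16$.

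**Part (b).** Let each gate of the first tree copy a uniformly chosen child, so that its total influence is 1. Compare this model with the one in which an input's state is one minus its action. Their values are at least $1/8$ and exactly $0$, respectively.

Let $\bar a$ be the mean of the $2^h$ input actions in one round. Given the actions, the root's state $h$ rounds later is Bernoulli$(\bar a)$ in the first model and Bernoulli$(1-\bar a)$ in the second. The blocks consisting of one round's actions and the resulting root state are independent. Each block has Hellinger affinity
$$E\sqrt{1-(2\bar a-1)^2}\ge1-E(2\bar a-1)^2=1-2^{-h}.$$
The data are the same function of at most $NT$ blocks in both models. By Lemma B.2, the total variation distance is at most $\sqrt{2NT\,2^{-h}}\le1/2$. Apply Lemma B.1.

**Part (c).** Let the inputs act 1 with probability $1/\Delta$ under $\mu$. Build a complete $\Delta$-ary tree of depth $\ell$. A gate that sees $X$ ones outputs 1 with probability $\alpha(X-1)^+/\Delta$, so its total influence is $\alpha$.

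Under $\pi$, the layer probabilities satisfy
$$q_{l+1}\ge\alpha(q_l-1/\Delta)\ge q_l-\eta-1/\Delta,$$
so $q_\ell\ge1/2$. Under $\mu$, the inequality $(X-1)^+\le\binom X2$ gives $p_{l+1}\le\Delta p_l^2/2$, so $p_\ell\le2^{-2^\ell}$.

Let $k$ be a large power of two. Join $k$ disjoint copies of this tree by a complete binary tree of $k-1$ AND gates, and reward the final root with its state. Once the signal has arrived, this state is 1 with probability at least $(\alpha/2)^{k-1}2^{-k}\ge8^{-k}$ under $\pi$. Under $\mu$, the probability is at most $2^{-k2^\ell}$. For fixed $\alpha$ and $\Delta$, we have $n=O(k)$.

Take $N=1$ and $T=2^{k2^\ell-1}$. For large $k$, we have $J\ge8^{-k}/(2n)$, and the data are within total variation distance $1/2$ of those of the zero-reward model. By Lemma B.1, the root mean square error is at least $8^{-k}/(8n)$ in one of the two models. Letting $k\to\infty$ gives $c\,2^\ell\le3$. ∎

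### A.5 Proof of Theorem 6.4

We use inputs and gates as in Section A.4, and we may assume $EW^2<\infty$.

**Part (a).** Take a complete $\Delta$-ary tree of depth $h$. Each gate outputs 1 with probability $\alpha$ times the mean of its children. Reward the root with its state, and let $o$ be the root in round $h+1$. In the second model, an input's state is one minus its action.

Let $\bar a$ be the mean of the $\Delta^h$ input actions in round 1. Given all the actions, the mean of $r_o$ is $\alpha^h\bar a$ in the first model and $\alpha^h(1-\bar a)$ in the second. The values $J_o$ are $\alpha^h$ and $0$. Adding and subtracting the two accuracy conditions gives
$$EW\le\tfrac32,\qquad E[W(2\bar a-1)]\ge\tfrac12 .$$

Let $\mathcal E=\{2\bar a-1>1/6\}$. Since $W\ge0$,
$$\tfrac12\le\tfrac16\cdot\tfrac32+E[W\mathbf 1_{\mathcal E}],$$
so $E[W\mathbf 1_{\mathcal E}]\ge1/4$. Lemma B.3 gives $P(\mathcal E)\le\exp(-\Delta^h/72)$. The Cauchy–Schwarz inequality completes the proof.

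**Part (b).** Let agents $1,\dots,n/2$ be inputs. Feed any $k=2^h$ of them into a complete binary tree of gates rooted at agent $n$, and put $o=(n,h+1)$. Each gate outputs the parity of its children with probability $\alpha/2$, and a fair bit otherwise. Its total influence is $\alpha$. Unused gates stay at zero.

Let $S$ be the set of chosen inputs in round 1. At an input, $\xi_v=2a_v-1$. Since $k$ is even, the root's state $s_o$ satisfies
$$E[(-1)^{s_o}\mid\text{actions}]=(\alpha/2)^{k-1}\xi_S .$$
Under $\pi$, we have $\xi_S=1$. Accuracy for the two rewards $s_o$ and $1-s_o$ therefore gives
$$(\alpha/2)^{k-1}\,|E[W\xi_S]-1|\le2\varepsilon,$$
so $E[W\xi_S]\ge1/2$. The $\binom{n/2}k$ variables $\xi_S$ are orthonormal under $\mu$, and Bessel's inequality gives the claim. ∎

## B Previously Existing Results

The following standard facts can be found in [26].

**Lemma B.1 (two-point method).** *Suppose that two models have values differing by at least $g$, and data laws at total variation distance at most $1/2$. Then every estimator errs by at least $g/2$, with probability at least $1/4$, in one of the two models.*

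**Lemma B.2.** *The Hellinger affinity $A(P,Q)=\int\sqrt{dP\,dQ}$ is multiplicative over product measures, and $\mathrm{TV}(P,Q)\le\sqrt{1-A(P,Q)^2}$.*

**Lemma B.3 (Hoeffding).** *The mean of $k$ independent variables in $[-1,1]$ exceeds its expectation by more than $x>0$ with probability at most $e^{-kx^2/2}$.*

---

**Algorithm 1: Local Multi-agent Off-policy Evaluation**

1. Compute $K$, $m$ and $\lambda_0,\dots,\lambda_K$ as in Section 5. Set $\hat J^i=0$ for every agent $i$.
2. For each trajectory and each round $t=1,\dots,T$, every agent $i$ does the following:
   - Receive the ratios forwarded in round $t-1$ by the agents in $\mathcal N(i)$.
   - Act according to $\mu^i$, and record $\rho^i_t$ and $r^i_t$.
   - Compute $W^{\rm loc}_{(i,t)}$ from (7).
   - Update $\hat J^i\leftarrow\hat J^i+W^{\rm loc}_{(i,t)}\,r^i_t/(NT)$.
   - Forward $\rho^i_t$ and all received ratios less than $m$ rounds old, labeled by site.
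3. Return $\hat J=\frac1n\sum_i\hat J^i$.
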